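# SHARP LIMITS OF AN ADAPTIVE BARRIER PARAMETER UPDATE IN A MEHROTRA-TYPE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salahi proposed a safeguard-free update of the barrier parameter for the feasible version of Mehrotra's algorithm, and proved it polynomial when its parameter satisfies $\tau>4$. We determine the exact admissible range, for a common primal and dual step size. His algorithm solves every linear optimization problem if and only if $\tau\ge 1.6537\ldots$. If its neighborhood is dropped and the step sizes are free, the update can be made to work if and only if $\tau\ge 1+\log(5/4)$. Both negative results hold from a point on the central path and for all step sizes. They follow from one construction, which also shows that no barrier parameters between zero and the average complementarity product keep Mehrotra's direction convergent in a fixed two-sided neighborhood. For large $\tau$, a shorter step reduces the factor $\tau^2$ in the iteration bound to at most $\tau\log\tau$, and a factor $\tau$ is unavoidable from some starting points if the iterates stay in the neighborhood.

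MSC(2010): Primary: 90C05, 90C51.

Keywords: Linear optimization, interior-point methods, Mehrotra-type algorithm, barrier parameter, lower bounds.

## 1. Introduction

Most interior-point codes for linear optimization move along some form of Mehrotra's predictor-corrector direction [5]. Its second-order term can cause trouble. Cartis [2] gave examples on which an algorithm with this direction fails to converge, independently of the step size rule. Salahi, Peng and Terlaky [10] exhibited very small steps for Mehrotra's barrier parameter, and obtained a polynomial bound by adding a safeguard. Salahi [9] removed the safeguard by computing the barrier parameter from the arithmetic and geometric means of the complementarity products. One parameter $\tau$ controls both his update and his neighborhood. For $\tau>4$, he proved that every step is at least $1/(2\tau^2n^2)$.

We ask how far this theorem can be improved with respect to $\tau$. Put
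$$\tau_0=1+\log\tfrac54=1.2231\ldots,\qquad \tau_1=1.6537\ldots,$$
where $\tau_1$ is defined in Lemma 2.1. All our results concern feasible iterates and a common primal and dual step size.

- For $1<\tau<\tau_0$, there is a problem with a central starting point on which the update fails for all step sizes, even with no neighborhood (Theorem 3.5).
- For $\tau_0\le\tau<\tau_1$, a suitable step size makes the update polynomial (Theorem 2.6). However, on some problem with a central starting point, no step sizes give convergence inside Salahi's neighborhood (Corollary 3.7).
- For $\tau\ge\tau_1$, Salahi's algorithm is polynomial as it stands (Theorem 2.4).
- For fixed $n\ge4$ and large $\tau$, the best step size rule in his neighborhood needs between $\Omega(\tau)$ and $O(\tau\log\tau)$ iterations to halve the gap in the worst case (Theorems 2.5 and 4.1).

The main ingredient is Theorem 3.3. It gives a problem on which the corrector has nearly its worst possible effect on almost all coordinates, for as long as we wish. This happens for all step sizes and all barrier parameters between zero and the average product. To our knowledge, earlier examples, such as those in [2, 10], neither have this property nor give sharp thresholds. The lower bounds of [1, 4, 7, 12] address a different question, namely the growth of the iteration count with the dimension.

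We first fix the notation. Consider the pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in R^{m\times n}$ has full row rank. Products and quotients of vectors are componentwise, and $\mathbf 1$ is the vector of ones. At a strictly feasible point let $w=xs$. Let $\mu_g$ and $\mu_h$ be the arithmetic and geometric means of the $w_i$, and put
$$\psi=\log(\mu_g/\mu_h)\ge0.$$
The $\mu$-center is the unique strictly feasible point with $w=\mu\mathbf 1$. It exists whenever some strictly feasible point does [8]. The neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible points with $w\ge\gamma\mu_g\mathbf 1$.

The predictor and corrector directions solve
$$A\Delta x^a=0,\quad A^T\Delta y^a+\Delta s^a=0,\quad s\Delta x^a+x\Delta s^a=-xs, \tag{1.1}$$
$$A\Delta x=0,\quad A^T\Delta y+\Delta s=0,\quad s\Delta x+x\Delta s=\mu\mathbf 1-xs-\Delta x^a\Delta s^a. \tag{1.2}$$
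A *run* is a finite or infinite sequence of strictly feasible points in which iterate $k+1$ is obtained from iterate $k$ by a step of size $\alpha_k\ge0$ along (1.2), with $\mu=\sigma_k\mu_g^k$ and $\sigma_k\in[0,1]$. Primal and dual directions are orthogonal, so
$$\mu_g^{k+1}=\big(1-\alpha_k(1-\sigma_k)\big)\mu_g^k. \tag{1.3}$$
We write $t_k=\alpha_0+\dots+\alpha_{k-1}$. For an accuracy $\epsilon>0$ we put $L=\max\{1,\log((x^0)^Ts^0/\epsilon)\}$.

## 2. Admissible values of the parameter

For $\tau>1$, the barrier parameter $\mu_t$ of [9] is the smaller positive root of
$$\frac{\mu_g}{\mu}+\log\frac{\mu}{\mu_h}=\tau. \tag{2.1}$$
The algorithm is as follows. Our results hold whether or not its step is capped at one.

> **Algorithm 1** (Salahi [9])
>
> **Input:** $\tau>1$, $\epsilon>0$, and a point of $\mathcal N_\infty^-(1/\tau)$.
>
> **While** $x^Ts\ge\epsilon$:
>
> 1. Solve (1.1), and then (1.2) with $\mu=\mu_t$.
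> 2. Take the largest step along (1.2) that ends in $\mathcal N_\infty^-(1/\tau)$.

With $\sigma=\mu/\mu_g$, equation (2.1) reads $1/\sigma+\log\sigma=\tau-\psi$. The left side decreases from $\infty$ to its minimum $1$ on $(0,1]$. Thus $\mu_t$ exists exactly when $\psi\le\tau-1$. In that case we write $\mu_t=\sigma_\tau(\psi)\mu_g$. Let $\underline\sigma=\sigma_\tau(0)$.

**Lemma 2.1.** *Let $r=\tau-1-\psi\ge0$ and $\sigma=\sigma_\tau(\psi)$.*

*(i) We have $\sigma\ge\underline\sigma+\underline\sigma^2\psi$ and $\underline\sigma r\le(1-\sigma)^2\le2r$.*

*(ii) In $\mathcal N_\infty^-(1/\tau)$ we have $\psi\le\log\tau$ and $\sigma\le1/\tau$.*

*(iii) Let $\delta=(1-1/\tau)\underline\sigma-1/(4\tau)$. Then $\tau\delta$ increases strictly from $-1/4$ to $3/4$ on $1<\tau<\infty$. Its zero is $\tau_1=1.6537\ldots$.*

*Proof.* The first inequality in (i) follows from $\sigma_\tau'=\sigma^2/(1-\sigma)\ge\underline\sigma^2$. Next, $r=\int_\sigma^1(1-t)t^{-2}dt\ge(1-\sigma)^2/2$, while $\log\sigma\le\sigma-1$ gives $r\le(1-\sigma)^2/\sigma$.

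Part (ii), which is in [9], follows from $\mu_h\ge\mu_g/\tau$ and $\sigma_\tau(\log\tau)=1/\tau$.

For (iii), note that $\tau\delta=\frac34-\underline\sigma+\underline\sigma\log\underline\sigma$. This decreases in $\underline\sigma$, and $\underline\sigma$ decreases from $1$ to $0$ as $\tau$ grows. It vanishes at $\underline\sigma=0.38240\ldots$, where $\tau=1+1/(4\underline\sigma)$. □

By (1.1), there is a vector $a$ such that
$$\Delta x^a=x\big(a-\tfrac12\mathbf 1\big),\qquad \Delta s^a=s\big(-a-\tfrac12\mathbf 1\big). \tag{2.2}$$
Hence $\Delta x_i^a\Delta s_i^a=w_i(\frac14-a_i^2)$, which contains the bound $\Delta x_i^a\Delta s_i^a\le w_i/4$ of [10]. Orthogonality gives $\sum w_ia_i^2=n\mu_g/4$. For $\mu=\sigma\mu_g$ with $\sigma\in[0,1]$, define
$$u=\frac{\Delta x}x,\quad v=\frac{\Delta s}s,\quad \beta_i=\frac{\sigma\mu_g}{w_i}+a_i^2,\quad \bar\beta=\frac1n\sum_i\beta_i,\quad B=\frac54+\beta_{\max}.$$
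Then $u_i+v_i=\beta_i-\frac54$ and $\sum w_i\beta_i\le\frac54n\mu_g$. Consequently,
$$\sum_iw_i(u_i^2+v_i^2)=\sum_iw_i\big(\beta_i-\tfrac54\big)^2\le\tfrac54nB\mu_g. \tag{2.3}$$

The next lemma follows the step size analysis of [9, 10].

**Lemma 2.2.** *At a point of $\mathcal N_\infty^-(\gamma)$ we have $B\le5n/(2\gamma)$, and for $\alpha\ge0$,*
$$w_i(\alpha)-\gamma\mu_g(\alpha)\ge\big(1-\tfrac54\alpha\big)(w_i-\gamma\mu_g)+\alpha\mu_g\Big((1-\gamma)\sigma-\frac\gamma4-\alpha nB\Big). \tag{2.4}$$

*Proof.* The bound on $B$ follows from $\gamma\mu_g\beta_i\le\frac54n\mu_g$. By (2.3), $|\Delta x_i\Delta s_i|\le nB\mu_g$. Therefore
$$w_i(\alpha)\ge\big(1-\tfrac54\alpha\big)w_i+\alpha\sigma\mu_g-\alpha^2nB\mu_g,$$
and (2.4) follows from (1.3). □

We also use a shorter step. Its analysis is a potential function argument in the spirit of [11].

**Lemma 2.3.** *Let $\mu=\mu_t$ and $0<\theta\le\frac25\underline\sigma$. The step*
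$$\alpha=\frac{\theta}{nB} \tag{2.5}$$
*leads to a strictly feasible point, at which*
$$\psi^+\le\psi+\alpha\Big[\sigma+\frac14-\Big(1-\frac{5\theta}{4\sigma}\Big)\bar\beta\Big]. \tag{2.6}$$
*If the first $K$ steps of a run are of this kind, then $K\le n^2(2\psi^0+4t_K)/\theta$.*

*Proof.* Since $\min w_i\ge\sigma\mu_g/\beta_{\max}$, inequality (2.3) gives
$$\alpha^2(\|u\|^2+\|v\|^2)\le\frac{5\theta}{4\sigma}\,\alpha\beta_{\max}\le\frac14 .$$
This proves strict feasibility. Now apply $\log(1+t)\ge t-t^2$, valid for $|t|\le\frac12$, to each $\alpha u_i$ and $\alpha v_i$. Together with $\beta_{\max}\le n\bar\beta$ and $\log(\mu_g^+/\mu_g)\le-\alpha(1-\sigma)$, this gives (2.6).

In particular, $\psi^+\le\psi+\frac54\alpha-\frac12\alpha\bar\beta$. As $\psi\ge0$, summation gives $\sum\alpha_k\bar\beta^k\le2\psi^0+\frac52t_K$. The last claim follows from
$$K\theta/n=\sum\alpha_kB^k\le\tfrac54t_K+n\sum\alpha_k\bar\beta^k.\qquad □$$

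**Theorem 2.4.** *Algorithm 1 stops after $O(n^2L)$ iterations for each fixed $\tau>\tau_1$, and after $O(n^3L)$ iterations for $\tau=\tau_1$.*

*Proof.* Let $\gamma=1/\tau$. By Lemma 2.1,
$$(1-\gamma)\sigma-\gamma/4\ge\delta+(1-\gamma)\underline\sigma^2\psi.$$
If $\tau>\tau_1$, the right side of (2.4) is nonnegative for all $\alpha\le\delta/(nB)$. The variables stay positive on this segment by continuity. Hence the step is at least $2\delta/(5\tau n^2)$.

Let $\tau=\tau_1$, so that $\delta=0$. If $w_i\ge\frac{1+\gamma}2\mu_g$, the right side of (2.4) is nonnegative up to a step of order $1/n$. Otherwise
$$n\psi=\sum_j\Big(\frac{w_j}{\mu_g}-1-\log\frac{w_j}{\mu_g}\Big)$$
is bounded below by a positive constant, and the right side of (2.4) is nonnegative up to a step of order $n^{-3}$.

Both iteration bounds now follow from (1.3) and $\sigma\le1/\tau$. □

The step estimate of [9] yields $O(\tau^2n^2L)$ iterations. The shorter step improves the dependence on $\tau$.

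**Theorem 2.5.** *Let $\tau\ge2$, and replace the step of Algorithm 1 by (2.5) with $\theta=\frac25\delta$. The iterates stay in $\mathcal N_\infty^-(1/\tau)$, and the number of iterations is $O(\tau n^2(L+\log\tau))$, with an absolute constant.*

*Proof.* The first claim follows from (2.4). Lemma 2.1 gives $\delta=\Omega(1/\tau)$, $\psi^0\le\log\tau$ and $\sigma_k\le\frac12$. By (1.3), $t_K\le2L+1$ up to termination. Apply Lemma 2.3. □

**Theorem 2.6.** *Let $\tau_0\le\tau\le2$ and $\chi=e^{\tau-1}-\frac54+\frac1{4n}$. Replace the step of Algorithm 1 by (2.5), where $\theta$ is a sufficiently small absolute multiple of $\chi^2$, and let the iterates leave the neighborhood. Then $\mu_t$ always exists, and the number of iterations is $O(\chi^{-3}n^2L)$. This is $O(n^2L)$ for fixed $\tau>\tau_0$, and $O(n^5L)$ for $\tau=\tau_0$.*

*Proof.* Here $\underline\sigma\ge\frac14$ and $\frac1{4n}\le\chi\le2$. Since $w_i\le n\mu_g$, we have $\sum a_i^2\ge\frac14$. The inequality of the means then gives $\bar\beta\ge\sigma e^\psi+\frac1{4n}$.

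Let $r=\tau-1-\psi\in[0,1]$. By Lemma 2.1(i), the bracket in (2.6) is at most $-\chi+C(\theta+\sqrt r)$, with $C$ absolute. With our choice of $\theta$, it is negative whenever $r\le2\theta$. Moreover, any one step increases $\psi$ by at most $\frac54\alpha\le\theta$.

Initially $r\ge\tau-1-\log\tau>0.02\ge\theta$. Hence $r\ge\theta$ at all iterates. Thus $\mu_t$ exists and $1-\sigma_k\ge\sqrt\theta/2$. By (1.3), $t_K=O(L/\chi)$ up to termination, and Lemma 2.3 completes the proof. □

## 3. Lower bounds from a central starting point

A *centered problem* is a problem together with its $1$-center, at which all its runs start. We use two elementary facts.

First, variables with equal columns and equal costs remain equal along a run, because the solutions of (1.1) and (1.2) are unique. We repeat columns in order to weight them, as is done with redundant constraints in [4, 7].

Second, consider a direct sum of centered problems. Orthogonality holds in each summand, so by induction the average product in each summand equals $\mu_g^k$. Hence a run of the sum restricts to a run of every summand, with the same $\sigma_k$ and $\alpha_k$.

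Our first summand forces all steps to be short.

**Lemma 3.1.** *For every $T>0$ and $\eta\in(0,\frac12]$ there is a centered problem on which every run satisfies $\alpha_k\le\eta$ whenever $t_k\le T$.*

*Proof.* Put
$$\omega=\tfrac13e^{-2T},\qquad \zeta_0=\frac1{1-\omega},\qquad Z=\tfrac32e^{3T/2},\qquad h=\omega^2\eta.$$
For $d>\zeta_0$ and a positive integer $l$, define a problem $Q(d,l)$ with one constraint and three groups of variables:

| group | size | coefficient | cost | initial $x$ | initial $s$ |
|---|---|---|---|---|---|
| 0 | $l^2$ | $1/l$ | $1+\zeta_0/l$ | $1$ | $1$ |
| 1 | $l$ | $-1$ | $0$ | $1-\omega$ | $\zeta_0$ |
| 2 | $1$ | $1$ | $d$ | $1/(d-\zeta_0)$ | $d-\zeta_0$ |

The right-hand side is chosen to make this point feasible, and the initial multiplier is $\zeta_0$. Write $x_i,s_i$ for the common values in group $i$. Feasible directions satisfy
$$\Delta x_1=\Delta x_0+\Delta x_2/l,\qquad\Delta s_0=-\Delta s_1/l,\qquad\Delta s_2=-\Delta s_1. \tag{3.1}$$
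We take the direct sum of the $Q(d,l)$ over all $d=\zeta_0+jh\le Z+2h$ with integer $j\ge1$. The integer $l$ is chosen below.

Suppose that $K$ is the first index with $\alpha_K>\eta$, and that $t_K\le T$. Shortening a step preserves strict feasibility, so we may replace $\alpha_K$ by $\eta$. Write $\mu_k=\mu_g^k$. By (1.3), $\mu_k\ge e^{-2t_k}\ge3\omega$ for $k\le K$.

*The limiting recursion.* Apply the same steps and barrier parameters with $1/l$ replaced by $0$ in (3.1). The Newton systems become triangular, with diagonal entries $s_0,x_1,s_2$. We obtain
$$s_0=1,\quad x_0=\mu_k,\quad x_1=\mu_k-\omega,\quad s_1=\zeta_k,\quad s_2=d-\zeta_k,$$
where $\zeta_{k+1}=\zeta_k+\alpha_k\Delta\zeta_k$ does not depend on $d$. Substituting
$$\Delta x_1^a=-\mu_k,\qquad \Delta s_1^a=\frac{\omega\zeta_k}{\mu_k-\omega},\qquad \Delta x_1=-(1-\sigma_k)\mu_k$$
in (1.2) gives
$$\Delta\zeta_k=\frac{\mu_k}{\mu_k-\omega}\big(\sigma_kr_k+(1-\sigma_k)\kappa_k\zeta_k\big),$$
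where
$$\kappa_k=\frac\omega{\mu_k}+\frac\omega{\mu_k-\omega}\in[\omega,1),\qquad r_k=1-(1-\kappa_k)\zeta_k .$$

We have $r_0=\omega/(1-\omega)^2\ge\omega$. Suppose that $k<K$ and $r_k\ge0$, so that $\zeta_{k+1}\ge\zeta_k$. The sequence $\mu_k\kappa_k$ is nondecreasing, and therefore $\kappa_{k+1}-\kappa_k\ge\alpha_k(1-\sigma_k)\kappa_k$. Also $(1-\kappa_k)\mu_k\le\mu_k-\omega$. It follows that
$$r_{k+1}=r_k-\alpha_k(1-\kappa_k)\Delta\zeta_k+(\kappa_{k+1}-\kappa_k)\zeta_{k+1}\ge(1-\alpha_k\sigma_k)r_k .$$
By induction, $r_k\ge\omega e^{-2T}=3\omega^2$ for $k\le K$. Hence
$$3\omega^2\le\Delta\zeta_k\le\tfrac32\zeta_k,\qquad\zeta_0\le\zeta_k\le Z\qquad(k\le K).$$

Choose a summand with $h\le d-\zeta_K\le2h$. In its limiting recursion, $s_2\ge h$ for $k\le K$, whereas at iterate $K+1$,
$$s_2\le2h-3\omega^2\eta=-h. \tag{3.2}$$
The Newton equations of group 2 give $|\Delta x_2|\le C(1+|x_2|)$ for $k\le K$, with $C$ depending only on $T$ and $\eta$. Since $t_K\le T$, the variable $x_2$ is bounded as well.

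*Finite $l$.* The limiting iterates $0,\dots,K$ thus lie in a compact set that depends only on $T$ and $\eta$, and on which $s_0x_1s_2>0$. Near this set and near $1/l=0$, the direction is a Lipschitz function of the point and of $1/l$, uniformly for $\mu\in[0,1]$. Since $t_{K+1}\le T+1$, the discrete Gronwall inequality shows that the true and limiting iterates differ by $O(1/l)$ up to index $K+1$. The constant depends only on $T$ and $\eta$. For large $l$, (3.2) contradicts strict feasibility. □

The corrector lowers $w_i$ most when $a_i=0$. Our second summand keeps almost all coordinates close to this case. Given a run, put $\sigma(t)=\sigma_k$ on $[t_k,t_{k+1})$, and $\sigma(t)=0$ after the run ends. Define $g$ and $\rho$ by
$$\dot g=-(1-\sigma)g,\qquad\dot\rho=\sigma(1-\rho)-\tfrac14\rho,\qquad g(0)=\rho(0)=1. \tag{3.3}$$
Both functions take values in $(0,1]$.

**Lemma 3.2.** *For all $T,\eta>0$ there are a centered problem, an index set $J$ with $|J|\ge(1-\eta)n$, and a number $\eta'>0$ with the following property. Every run satisfies*
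$$|\mu_g^k-g(t_k)|\le\eta,\qquad\Big|\frac{w_i^k}{\mu_g^k}-\rho(t_k)\Big|\le\eta\quad(i\in J) \tag{3.4}$$
*whenever $t_k\le T$ and $\alpha_0,\dots,\alpha_{k-1}\le\eta'$.*

*Proof.* *The problem.* Let $N\ge3$ be odd and let $\lambda=N^{-1/2}$. With indices modulo $N$, consider the equations
$$X_{i+1}-S_{i+1}=X_i+S_i-\lambda\qquad(i=0,\dots,N-1). \tag{3.5}$$
Let $U$ be the cyclic shift, $(UX)_{i+1}=X_i$. Since $N$ is odd, $I+U$ is invertible. The matrix $M=(I+U)^{-1}(I-U)$ is skew-symmetric, and (3.5) says that $S=MX+\frac\lambda2\mathbf 1$. Consider the self-dual problem
$$\min\Big\{\tfrac\lambda2\mathbf 1^TX:\ MX-S=-\tfrac\lambda2\mathbf 1,\ X\ge0,\ S\ge0\Big\}.$$
For a multiplier $y$, the dual slacks of $(X,S)$ are $(My+\frac\lambda2\mathbf 1,\ y)$. The point $X=S=y=\frac\lambda2\mathbf 1$ is strictly feasible.

Replace each of $X_0$ and $S_0$ by a sum of $N^2-N+1$ variables, and let $J$ consist of these copies. Then $n=2N^2$. Put
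$$\nu_0=\frac{|J|}n\ge1-\frac1N,\qquad\nu_i=N^{-2}\quad(i\ne0).$$
We start at the $N^{-2}$-center. Multiplying the objective by $N^2$ turns this into a centered problem and only rescales the runs, so we omit this factor.

The equations of the center are symmetric in $X$ and $y$. So are the Newton systems at any point with $y=X$. By uniqueness, $y=X$ along every run. Write $W=XS$, so that $W=\nu$ initially and $\mu_g/\mu_g^0=X^TS$. The last equation of (1.2) becomes
$$S\Delta X+X\Delta S=\sigma(X^TS)\nu-W-\Delta X^a\Delta S^a .$$

*The flow.* We first study the differential equation $(\dot X,\dot S)=(\Delta X,\Delta S)$ with the control $\sigma(t)$. Along it $X^TS=g$. With $a$ defined by (2.2) for the pair $(X,S)$,
$$\dot W_i=\sigma g\nu_i+W_i\big(a_i^2-\tfrac54\big). \tag{3.6}$$
Thus $e^{5t/4}W_i$ is nondecreasing. Also $\frac\lambda2\mathbf 1^TX=g\le1$. The flow therefore exists on $[0,T]$ and stays in a compact set of strictly feasible points that does not depend on the control.

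We claim that
$$\int_0^Ta_0^2\,dt=O\Big(\frac{\log N}N\Big). \tag{3.7}$$
Here and in the proof of (3.7), constants depend only on $T$.

We use Minty's coordinates [6], $p=X+S$ and $q=X-S$, and put $q^a=\Delta X^a-\Delta S^a$. From (2.2) and (3.5),
$$q_{i+1}=p_i-\lambda,\qquad p_i^2=q_i^2+4W_i,\qquad q_i^a=a_ip_i-\tfrac12q_i. \tag{3.8}$$
Since $q^a_{i+1}=\Delta X_i^a+\Delta S_i^a$, we also have
$$(q_i^a)^2-(q_{i+1}^a)^2=4W_i\big(a_i^2-\tfrac14\big). \tag{3.9}$$
Let $P_i$ and $\overline W_i$ be the maxima of $p_i$ and $W_i$ on $[0,T]$. Then $\overline W_i\le e^{5T/4}W_i(T)$, and so $\sum\overline W_i=O(1)$. Put
$$E_i=\int_0^Te^t(q_i^a)^2\,dt.$$

First we find an index $j\neq0$ for which $P_j$ and $E_j$ are small. Since $-\lambda<q_{i+1}\le P_i-\lambda$,
$$P_{i+1}^2\le(P_i-\lambda)^2+\lambda^2+4\overline W_{i+1}.$$
When we sum around the cycle, the terms $P_i^2$ cancel, and
$$\lambda\sum_iP_i\le N\lambda^2+2\sum_i\overline W_i=O(1).$$
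Hence some $j\in\{1,\dots,N-1\}$ has $P_j=O(N^{-1/2})$. By (3.6),
$$\int_0^Ta_j^2\,dt\le\log\frac{W_j(T)}{\nu_j}+\frac54T=O(\log N).$$
As $|q_j^a|\le P_j(|a_j|+\frac12)$, we obtain $E_j=O(N^{-1}\log N)$.

Next we carry these bounds from index $j$ to index $0$. By (3.6) and (3.9),
$$\frac d{dt}(e^tW_i)\le e^t\Big(\nu_i+\tfrac14(q_i^a)^2-\tfrac14(q_{i+1}^a)^2\Big).$$
Integration gives $E_i-E_{i+1}\ge4e^T(W_i(T)-\nu_i)$. Summing over $i=j,\dots,N-1$, we find
$$E_0+4e^T\sum_{i=j}^{N-1}W_i(T)\le E_j+\frac{4e^T}N=O\Big(\frac{\log N}N\Big). \tag{3.10}$$
By (3.8) and $p_i>0$, we have $\max\{q_{i+1}^2,\lambda^2\}\le\max\{q_i^2,\lambda^2\}+4W_i$. Thus, throughout $[0,T]$,
$$q_0^2\le P_j^2+\lambda^2+4\sum_{i=j}^{N-1}\overline W_i=O\Big(\frac{\log N}N\Big). \tag{3.11}$$
Finally, $a_0p_0=q_0^a+\frac12q_0$ and $p_0^2\ge4W_0\ge2e^{-5T/4}$. So (3.10) and (3.11) prove (3.7).

*Conclusion.* For the indices in $J$, the ratio $w_i/\mu_g$ equals $V=W_0/(\nu_0g)\le2$. By (3.6),
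$$\dot V=\sigma(1-V)-\tfrac14V+Va_0^2,\qquad V(0)=1.$$
Comparison with (3.3) gives $0\le V-\rho\le2\int_0^Ta_0^2\,dt$. Fix $N\ge1/\eta$ so large that this is at most $\eta/2$.

A run is the Euler polygon of the flow, and the control is constant on each of its steps. The vector field is smooth near the compact set above and affine in $\sigma$. If all steps are at most $\eta'$, the Euler error on $[0,T]$ is therefore at most $C(N,T)\eta'$ for small $\eta'$, uniformly in the control. Taking $\eta'$ small enough proves (3.4). □

**Theorem 3.3.** *For all $T,\eta>0$ there are a centered problem and an index set $J$ with $|J|\ge(1-\eta)n$ such that every run satisfies $\alpha_k\le\eta$ and (3.4) whenever $t_k\le T$.*

*Proof.* Apply Lemma 3.2 with $\eta/2$, and then Lemma 3.1 with $\min\{\eta,\eta',\frac12\}$. Take the direct sum of one copy of the latter problem and sufficiently many copies of the former. Let $J$ be the union of the index sets of these copies. □

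The first consequence holds for every way of choosing $\mu\in[0,\mu_g]$.

**Corollary 3.4.** *For every $\varepsilon\in(0,\frac15)$ there is a centered problem with the following property. If a run reaches $\mu_g\le\frac25$, then at some earlier iterate at least $(1-\varepsilon)n$ indices satisfy $w_i\le(\frac45+\varepsilon)\mu_g$.*

*Proof.* Apply Theorem 3.3 with $\eta=\varepsilon/25$ and with $T>1$ such that $e^{-5(T-1)/4}\le\varepsilon$. Suppose that none of the iterates $0,\dots,K-1$ has the stated property.

By (3.3), $-\frac14\le\dot\rho\le1-\frac54\rho$, and so $\rho(t)\le\frac45+\frac15e^{-5t/4}$. If $k<K$ and $t_k\le T$, then (3.4) gives $\rho(t_k)>\frac45+\varepsilon-\eta$. It follows that $t_k<T-1$, that $t_{k+1}\le T$, and that $\rho\ge\frac45$ on $[t_k,t_{k+1}]$. By induction, $t_K\le T$ and $\rho\ge\frac45$ on $[0,t_K]$. On this interval,
$$\frac d{dt}\log\frac{\rho^4}g=\sigma\Big(\frac4\rho-5\Big)\le0.$$
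Hence $\mu_g^K\ge(\frac45)^4-\eta>\frac25$. □

At the iterate given by Corollary 3.4, some product is at least $(\frac1{5\varepsilon}-1)\mu_g$. Thus the direction (1.2) cannot solve all problems within any fixed two-sided neighborhood $\gamma\mu_g\le w_i\le\mu_g/\gamma$, such as that of [3]. Nor can it do so within $\mathcal N_\infty^-(\gamma)$ for $\gamma>\frac45$. The constant $\frac45$ is sharp: for $\gamma<\frac45$, Lemma 2.2 gives convergence with any fixed $\sigma\in(\frac\gamma{4(1-\gamma)},1)$.

**Theorem 3.5.** *For $1<\tau<\tau_0$ there is a centered problem on which no run with $\mu=\mu_t$ reaches $\mu_g\le\frac25$.*

*Proof.* Consider the iterate given by Corollary 3.4, and let $j\le\varepsilon n$ be the number of exceptional indices. The product of their ratios $w_i/\mu_g$ is at most $(n/j)^j\le\varepsilon^{-\varepsilon n}$. Therefore
$$\psi\ge-(1-\varepsilon)\log\big(\tfrac45+\varepsilon\big)+\varepsilon\log\varepsilon .$$
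As $\varepsilon\to0$, the right side tends to $\log\frac54>\tau-1$. For small $\varepsilon$, equation (2.1) has no root at this iterate, so the run cannot continue from it. □

We now impose a neighborhood and allow a general update based on $\mu_g/\mu_h$.

**Theorem 3.6.** *Let $\gamma\in(0,1)$. Let $f:[0,\log(1/\gamma)]\to[0,1]$ be independent of $n$ and continuous at $0$, with*
$$f(0)<\frac\gamma{4(1-\gamma)}.$$
*There are a centered problem and $\epsilon_0>0$ such that every run in $\mathcal N_\infty^-(\gamma)$ with $\mu=f(\psi)\mu_g$ satisfies $\mu_g^k\ge\epsilon_0$ for all $k$.*

*Proof.* Choose $\bar\sigma>f(0)$ with $\bar\rho=4\bar\sigma/(4\bar\sigma+1)<\gamma$. Then choose $T>1$ and $0<\eta\le\frac12e^{-T}$ with
$$\bar\rho+e^{-(T-1)/4}+\eta<\gamma.$$
Let the problem of Theorem 3.3 have $n_0$ variables. Add $n-n_0$ variables with zero columns, unit costs and initial values $1$. Each is a direct summand, so its product is always $\mu_g$. In the neighborhood we therefore have $\psi\le(n_0/n)\log(1/\gamma)$. For large $n$, this gives $\sigma_k\le\bar\sigma$ for all $k$.

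By (3.3), $\rho(t)\le\bar\rho+e^{-t/4}$. By (3.4), no iterate in the neighborhood can have $t_k\in[T-1,T]$. Steps of size at most $\eta$ cannot cross this interval. Hence $t_k<T-1$ for all $k$, and $\mu_g^k\ge e^{-T}-\eta\ge\frac12e^{-T}$. □

**Corollary 3.7.** *Algorithm 1 terminates on all inputs if and only if $\tau\ge\tau_1$. For $1<\tau<\tau_1$ there is a centered problem on which no step sizes that keep the iterates in $\mathcal N_\infty^-(1/\tau)$ drive the gap to zero with $\mu=\mu_t$.*

*Proof.* For $\gamma=1/\tau$ and $f=\sigma_\tau$, the hypothesis of Theorem 3.6 is $\delta<0$, that is, $\tau<\tau_1$. The converse is Theorem 2.4. □

**Remark 3.8.** Theorem 3.6 also rules out superlinear convergence for updates of this form when the steps are at most one. If such an update converges in $\mathcal N_\infty^-(\gamma)$ on all problems, then $f(0)\ge\gamma/(4(1-\gamma))$. On the centered problem $\min\{x_1+x_2:x_1=x_2,\ x\ge0\}$, all iterates are central. By (1.3), each iteration then retains at least the fraction $f(0)$ of the gap.

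## 4. Large values of the parameter

We finally show that the factor $\tau$ in Theorem 2.5 cannot be removed. The starting point is now a valid input of Algorithm 1, but it is not central.

**Theorem 4.1.** *There are absolute constants $C_1,C_2>0$ with the following property. For all $\tau\ge2$ and $n\ge4$ there are a problem with two constraints and $n$ variables, and a starting point in $\mathcal N_\infty^-(1/\tau)$, such that every run in this neighborhood with $\mu=\mu_t$ satisfies*
$$t_K\le\frac{C_2K}{\tau^2n^2}\qquad\text{for all }K\le C_1\tau n.$$
*Such a run needs more than $C_1\tau n$ iterations to halve the gap.*

*Proof.* Let $H=\tau n-3$. We may assume that $H$ exceeds a large absolute constant, since otherwise a small $C_1$ makes the claim trivial. Let $x_0$ be the mean of $x_4,\dots,x_n$, and consider
$$\min\big\{Hx_0+x_1+x_2+x_3:\ x_1+x_2+x_3=3,\ \ x_1-x_2=2\sqrt H(x_0-1),\ \ x\ge0\big\}.$$
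Start at $x=\mathbf 1$, $y=0$. Then $\mu_g^0=\tau$ and all products are at least $1$, so the point is in the neighborhood. By Lemma 2.1(ii), $\mu_t\le1$ along the run.

The last $n-3$ variables remain equal. Write their dual slack as $Hs_0/(n-3)$. The iterates have the form
$$x_0=1+\xi/\sqrt H,\qquad x_{1,2}=X\pm\xi,\qquad x_3=3-2X,$$
$$s_0=1-2\zeta/\sqrt H,\qquad s_{1,2}=S\pm\zeta,\qquad s_3=S,$$
with scalars $X,S,\xi,\zeta$, where initially $X=S=1$ and $\xi=\zeta=0$. Consider the box
$$|X-1|\le\tfrac14,\qquad|S-1|\le\tfrac14,\qquad|\xi|\le H^{-1/2},\qquad|\zeta|\le H^{-1/2}.$$

Both Newton systems have the form $\Delta x_i/x_i+\Delta s_i/s_i=f_i$ for $i=0,\dots,3$. Multiply equation 0 by $\sqrt H$, and take the half sum and half difference of equations 1 and 2. In the box, up to errors $O(H^{-1/2})$ in the coefficients, the result is
$$\Delta\xi-2\Delta\zeta=\sqrt Hf_0,\qquad\frac{\Delta\xi}X+\frac{\Delta\zeta}S=\frac{f_1-f_2}2,$$
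$$\frac{\Delta X}X+\frac{\Delta S}S=\frac{f_1+f_2}2,\qquad-\frac{2\Delta X}{x_3}+\frac{\Delta S}S=f_3.$$
The inverse of this system is uniformly bounded in the box.

For the predictor, all $f_i=-1$. Hence $\Delta X^a,\Delta S^a=O(1)$ and
$$\frac{\Delta\xi^a}X=-\frac{\sqrt H}{X+2S}+O(1),\qquad\frac{\Delta\zeta^a}S=\frac{\sqrt H}{X+2S}+O(1).$$
For the corrector we therefore have $f_0,f_3=O(1)$ and $f_{1,2}=F+O(\sqrt H)$, where $F=H/(X+2S)^2$. Solving gives
$$\Delta\xi,\Delta\zeta=O(\sqrt H),\qquad\Delta X=\tfrac13Xx_3F+O(\sqrt H),\qquad\Delta S=\tfrac23XSF+O(\sqrt H).$$

It follows that there are absolute constants $\kappa,C>0$ such that iterate $k$ is in the box whenever $t_k\le\kappa/H$, and then
$$w_3^{k+1}\le w_3^k+C\alpha_k-\kappa H^2\alpha_k^2.$$
On the other hand, $w_3^0=1$, while the neighborhood and (1.3) require $w_3^K\ge\mu_g^K/\tau\ge1-t_K$. Thus $t_{K-1}\le\kappa/H$ implies
$$\frac{t_K^2}K\le\sum_{k<K}\alpha_k^2\le\frac{(C+1)t_K}{\kappa H^2},$$
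and so $t_K\le(C+1)K/(\kappa H^2)$. By induction, this bound holds for all $K\le\kappa^2H/(C+1)$.

Since $H\ge\frac58\tau n$, the first claim follows. If we also take $C_1\le1/C_2$, then $t_K\le\frac18$ in the stated range, and (1.3) gives the second claim. □

## 5. Concluding remarks

The hypothesis $\tau>4$ of [9] can be weakened to $\tau\ge\tau_1$ and no further. Without the neighborhood, the exact condition is $\tau\ge\tau_0$. Neither threshold is lowered by a central starting point or by a different rule for the common step size. For large $\tau$, the step estimate of [9] has the right order, on average, over $\Omega(\tau n)$ consecutive iterations. Nevertheless, a shorter step makes the iteration bound nearly linear in $\tau$.

Some questions remain. The problems of Section 3 are very large, and we have not estimated their size. For the longest step, the dependence on $\tau$ in fixed dimension is only located between $\tau$ and $\tau^2$. We have not treated separate primal and dual step sizes, or the variant in [9, 10] that multiplies the second-order term by the predictor step size.
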